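# Consistency of particle-based Bayesian design via rejection sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency of the PASOA design estimators of Iollo et al. (2024), including the L₂ bound for product particle approximations on which it rests. When multinomial resampling is written as rejection sampling, draws from a Sequential Monte Carlo (SMC) sampler coincide with exact independent posterior draws unless some particle is examined twice. A birthday estimate then gives the L₂ bound, and consistency follows by applying that bound to finitely many functions. The resulting constant is explicit and does not depend on the number of contrastive samples, whereas the original one grows exponentially with it. The proof covers preset tempering and adaptive tempering computed to any fixed precision. We also show that, for exactly computed adaptive temperatures and unrestricted Markov kernels, both statements are false.

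## 1. Introduction

In sequential Bayesian optimal experimental design (BOED), each experiment is chosen to maximize an information criterion under the current posterior. The PASOA procedure of Iollo et al. (2024) uses the contrastive bound of Foster et al. (2020), which is an expectation over $L+1$ independent posterior variables. It runs one tempered SMC sampler, splits the particles into $L+1$ blocks of size $N$, and integrates against the product of the weighted blocks. The main theoretical result is that the designs obtained in this way converge to the optimal one as $N\to\infty$.

The difficulty is that the blocks share ancestors, and each particle appears in many terms of the product. The original proof counts covariances between these terms, bounds the sampling and normalization errors, and propagates two inequalities by induction. It then establishes uniform convergence of the criterion and separation of its maximum, and concludes with a theorem on M-estimators.

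Our proof has a single lemma. The mean squared error of the product approximation depends only on the law of two draws from each block. If resampling is done by rejection, these draws can be computed by examining a number of particles that does not grow with $N$. Unless the same particle is met twice, this computation is an exact posterior sampler. The only calculation needed is the second moment of a sum of geometric variables. Consistency then follows from a finite covering argument, without uniform convergence. No result from SMC or M-estimation theory is used.

## 2. Related work

Propositions 1 and 2 below are due to Iollo et al. (2024), whose argument extends that of Crisan & Doucet (2002) and Chopin & Papaspiliopoulos (2020, Chapter 11). We know of no other proof of them. Product-form estimators for independent samples are studied by Kuntz et al. (2022).

Our lemma is a propagation of chaos estimate. For Feynman–Kac particle systems, such estimates have been obtained through semigroup and coalescent tree expansions (Del Moral et al., 2007; 2009; Chan et al., 2014), and for a single draw through conditional SMC (Huggins & Roy, 2019). Marion et al. (2023) and Le Fay et al. (2026) couple particles with exact samples by using mixing properties of the kernels, which we do not assume.

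We borrow three ideas. Rejection is a known implementation of multinomial resampling (Murray et al., 2016). Tracing the history of a few particles backwards and comparing it with a tree is the interaction graph method of Graham & Méléard (1997) for Boltzmann models. The covering argument is that of Wald (1949); see also van der Vaart (1998, Section 5.2.1). Our contribution is to observe that the first idea removes the weight normalization, through which every particle affects every other, so that the second applies to SMC almost without calculation.

## 3. Sequential design with a contrastive bound

We write $\mu[\phi]=\int\phi\,d\mu$. Let $p_0$ be a prior on $\Theta\subset\mathbb R^m$, and let $p(y\mid\theta,\xi)$ be the likelihood at a design $\xi\in\mathcal E\subset\mathbb R^d$. As in the original analysis, the past experiments $(y_j,\xi_j)_{j=1:k}$ are held fixed, and probabilities refer to the randomness of the algorithm. The posterior after $j$ experiments is $p_j$, and $\pi=p_k^{\otimes(L+1)}$.

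**The criterion.** For $\boldsymbol\theta=(\theta_0,\dots,\theta_L)$, set
$$
f(\xi,\boldsymbol\theta)=\int p(y\mid\theta_0,\xi)\,\log\frac{p(y\mid\theta_0,\xi)}{\frac1{L+1}\sum_{\ell=0}^Lp(y\mid\theta_\ell,\xi)}\,dy .
$$
The prior contrastive estimation bound for experiment $k+1$ is $I(\xi)=\pi[f(\xi,\cdot)]$. Since $f$ is a Kullback–Leibler divergence and the ratio inside the logarithm is at most $L+1$,
$$
0\le f\le\log(L+1). \tag{1}
$$
Boundedness of $f$ therefore need not be assumed.

**Regularity.** Throughout, $f(\cdot,\boldsymbol\theta)$ is continuous on $\mathcal E$ for $\pi$-almost every $\boldsymbol\theta$. This is a standing assumption of Iollo et al. (2024, Appendix B and Lemma 4(iii)).

## 4. Tempered SMC and product approximations

The potentials of the sampler are powers of the observed likelihoods, which are assumed bounded in $\theta$. Rescaling them does not change the algorithm, so we set
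$$
g_j(\theta)=\frac{p(y_j\mid\theta,\xi_j)}{\sup_{\theta'}p(y_j\mid\theta',\xi_j)},\qquad Z_k=p_0[g_1\cdots g_k]\in(0,1].
$$

**The sampler.** Start with $M=N(L+1)$ independent prior draws. Experiment $j$ is incorporated along temperatures $0=\lambda_0<\lambda_1<\dots$ ending at $1$. Tempering step $\tau$ has three parts:

1. Resample the $M$ particles multinomially.
2. Move them independently with a kernel $K_{j,\lambda_{\tau-1}}$, where $K_{j,\lambda}$ leaves $\mu_{j,\lambda}\propto g_j^\lambda\, p_{j-1}$ invariant.
3. Choose $\lambda_\tau$ and weight the particles by $g_j^{\lambda_\tau-\lambda_{\tau-1}}$.

To start from an exact sample of $p_{k-1}$ instead, regard $p_{k-1}$ as the prior.

**The product approximation.** Fix a partition of $\{1,\dots,M\}$ into blocks $B_0,\dots,B_L$ of size $N$. Let $P_\ell^N$ be the weighted empirical measure of the final particles in $B_\ell$, normalized within the block. Define
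$$
P^N=P_0^N\otimes\dots\otimes P_L^N,\qquad I^N(\xi)=P^N[f(\xi,\cdot)].
$$
The likelihoods may vanish. If all the weights to be normalized are zero, any convention can be used.

**Choice of temperatures.** The *schedule* is the list of all temperatures used in experiments $1,\dots,k$. Each temperature may be chosen by any rule from the particles generated so far. We take the schedule to lie in a finite set $\mathcal S$ that does not depend on $N$. For preset tempering, $|\mathcal S|=1$. For adaptive tempering, the increment $\gamma$ solves the effective sample size equation
$$
\Big(\sum_{i=1}^M g_j(\theta^i)^\gamma\Big)^2=\alpha M\sum_{i=1}^M g_j(\theta^i)^{2\gamma}, \tag{2}
$$
with $\alpha\in(0,1)$, and the temperature is set to $1$ if there is no root in $[0,1-\lambda_{\tau-1}]$. The set $\mathcal S$ is then finite whenever the temperatures are computed to a fixed precision. The number of steps may be random.

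Iollo et al. (2024) solve (2) by numerical root finding, but state no condition of this kind. Their induction applies bounds for deterministic test functions to functions built from the kernels and potentials, so it establishes the case $|\mathcal S|=1$. Some condition is necessary: Appendix B shows that, with exact roots and arbitrary invariant kernels, both propositions below fail.

**Generations.** For a preset schedule, number the successive populations $t=1,\dots,n$ across all experiments. Write $X_t^i$ for the particles, $K_t$ for the kernel and $G_t\le1$ for the potential of generation $t$. The initial sample, and any extra resampling between experiments, count as generations with $K_t=\mathrm{Id}$ and $G_t=1$.

Each $X_t^i$ thus selects a parent in generation $t-1$ with probability proportional to $G_{t-1}$, and moves it with $K_t$. For $t=1$, the parent is a fresh prior draw. Put
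$$
\eta_0=p_0,\qquad z_t=\eta_{t-1}[G_t]\in(0,1],\qquad \eta_t=G_t\,\eta_{t-1}/z_t .
$$
These are the successive tempered distributions. By invariance, and because $G_1\cdots G_n=g_1\cdots g_k$,
$$
\eta_{t-1}K_t=\eta_{t-1},\qquad \eta_n=p_k,\qquad z_1\cdots z_n=Z_k. \tag{3}
$$

## 5. Asymptotic properties

**Convergence of the product approximation.** Let $c_{N,L}=1-(1-1/N)^{L+1}$, and let $n(s)$ be the number of generations under schedule $s$.

**Proposition 1 (L₂ convergence).** *For all $N\ge1$, $L\ge0$ and all bounded measurable $\phi:\Theta^{L+1}\to\mathbb R$,*
$$
\mathbb E\Big[\big(P^N[\phi]-\pi[\phi]\big)^2\Big]\le c_k\,c_{N,L}\,\|\phi\|_\infty^2,
\qquad c_k=\frac{48}{Z_k^2}\sum_{s\in\mathcal S}n(s).
$$

For a preset schedule, $c_k=48n/Z_k^2$. In our notation, the recursion in the original proof produces a factor $Z_k^{-2(L+1)}$, multiplied by a factor exponential in $n$. For adaptive schedules, our constant still does not depend on $N$ or $L$, but it grows with the precision.

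**Consistency of the design estimators.** The estimators need only be approximate maximizers of $I^N$.

**Proposition 2 (Consistency).** *Fix $L$. Let $\xi^*\in\mathcal E$, and let $\xi_N^*$, $N\ge1$, be random points of $\mathcal E$. Assume:*

- **(A1)** *$\mathcal E$ is compact.*
- **(A2)** *$I(\xi)<I(\xi^*)$ for every $\xi\ne\xi^*$.*
- **(A3)** *There are random variables $\rho_N\ge0$, tending to $0$ in probability, such that $\mathbb P\big(I^N(\xi_N^*)\ge I^N(\xi^*)-\rho_N\big)\to1$.*

*Then $\mathbb P(\|\xi_N^*-\xi^*\|\ge\epsilon)\to0$ for every $\epsilon>0$.*

Both propositions are proved in Appendix A.

## 6. Conclusion

The consistency of PASOA reduces to the fact that a few uniform picks among many particles are likely to be distinct. This handles the dependence between blocks and the normalization of weights in one step, and removes the exponential dependence on $L$. We have not treated exact adaptive temperatures under additional continuity assumptions on the kernels. Beskos et al. (2016) study that setting for ordinary particle averages.

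## Appendix A. Proofs of the main results

### A.1. Coupling with exact posterior draws

Given the particles, let $V$ and $V'$ be independent with law $P^N$. Together they consist of two draws from each block, which we call the *final draws*.

**Lemma 1 (Coupling).** *For a preset schedule with $n$ generations, $(V,V')$ can be coupled with a pair $(\bar V,\bar V')\sim\pi\otimes\pi$ so that*
$$
\mathbb P\big((V,V')\ne(\bar V,\bar V')\big)\le\frac{3n}{Z_k^2}\cdot\frac{L+1}{N}.
$$

**Proof.** *Resampling by rejection.* To select one of the particles $(X_t^i)_{i\in B}$ with probability proportional to $G_t$, repeat the following *trial at level $t$* until it succeeds: pick a *label* $(t,i)$ with $i$ uniform in $B$, and accept $X_t^i$ with probability $G_t(X_t^i)$. Use this with $B=\{1,\dots,M\}$ to select parents, and with $B=B_\ell$ for the final draws. The convention for zero weights applies only if no trial ever succeeds.

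Give each particle its own independent stream of random numbers, which it uses to select and move its parent. Give each final draw its own stream as well. This constructs the particle system and $(V,V')$.

*The coupled draws.* Now compute the final draws again, working backwards from level $n$. Whenever a trial picks $(t,i)$, compute a value for that particle recursively, by selecting a parent and moving it. Use the stream of $(t,i)$ if this label is being picked for the first time, and a new independent stream otherwise. Call the result $(\bar V,\bar V')$.

No random number is read twice in this computation. It therefore has the law of $2(L+1)$ independent calls to $\mathrm{Exact}(n)$, where $\mathrm{Exact}(0)$ returns a prior draw and, for $t\ge1$:

> $\mathrm{Exact}(t)$: pick a uniform label. Call $\mathrm{Exact}(t-1)$ and move its output with $K_t$ to obtain $x$. Return $x$ with probability $G_t(x)$, and otherwise start again.

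The labels play no role here, and this is ordinary rejection sampling. By (3) and induction on $t$, its proposals are independent with law $\eta_{t-1}$. A call thus makes exactly $r$ trials at level $t$ and returns a point of a set $A$ with probability
$$
(1-z_t)^{r-1}z_t\,\eta_t(A). \tag{4}
$$
In particular, the computation ends almost surely and $(\bar V,\bar V')\sim\pi\otimes\pi$.

If no label is picked twice, only the original streams are used. By induction on $t$, the value computed for each picked label $(t,i)$ is then $X_t^i$, and so $(\bar V,\bar V')=(V,V')$. It remains to bound the probability of a repeated label.

*Counting trials.* Let $T_{t,\ell}$ be the total number of trials at level $t$ in the two calls for block $\ell$, and set $T_{n+1,\ell}=2$. These two calls involve $T_{t+1,\ell}$ calls to $\mathrm{Exact}(t)$. Higher levels see only the values returned by $\mathrm{Exact}(t)$, which by (4) are independent of its numbers of trials at level $t$.

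Hence, given $T_{t+1,\ell}=q$, the variable $T_{t,\ell}$ is a sum of $q$ independent geometric variables with parameter $z_t$. Its mean is $q/z_t$ and its variance is $q(1-z_t)/z_t^2$, so
$$
\mathbb E\big[T_{t,\ell}(T_{t,\ell}+1)\mid T_{t+1,\ell}=q\big]=\frac{q(q+1)}{z_t^2}.
$$
Iterating from $q=2$ gives $\mathbb E[T_{t,\ell}^2]\le6/(z_t\cdots z_n)^2\le6/Z_k^2$.

Given all these counts, the labels are independent and uniform. At level $n$, two labels coincide with probability $1/N$ within a block, and never across blocks. At a lower level, any two coincide with probability $1/M$. The Cauchy–Schwarz inequality gives $(\sum_\ell T_{t,\ell})^2/M\le\sum_\ell T_{t,\ell}^2/N$. In both cases, a union bound over pairs shows that a repetition at level $t$ has conditional probability at most
$$
\frac1{2N}\sum_{\ell=0}^LT_{t,\ell}^2 .
$$
Taking expectations and summing over $t$ proves the lemma. $\square$

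The proof also applies if resampling is performed separately within each block. The estimate used at level $n$ then holds at every level.

### A.2. Convergence of the product approximation

**Proof of Proposition 1.** First take a preset schedule, and put $\psi=\phi-\pi[\phi]$. We have $\mathbb E[(P^N[\psi])^2]=\mathbb E[\psi(V)\psi(V')]$, while $\mathbb E[\psi(\bar V)\psi(\bar V')]=0$. Both products are bounded in absolute value by $4\|\phi\|_\infty^2$. Lemma 1 therefore gives
$$
\mathbb E\big[(P^N[\psi])^2\big]
\le8\|\phi\|_\infty^2\,\frac{3n}{Z_k^2}\,\min\Big(1,\frac{L+1}N\Big)
\le\frac{48n}{Z_k^2}\,c_{N,L}\,\|\phi\|_\infty^2 .
$$
The last step uses $c_{N,L}\ge1-e^{-x}\ge\frac12\min(1,x)$ with $x=(L+1)/N$.

For an adaptive schedule, also run each preset schedule $s\in\mathcal S$ with the same random numbers, and call its output $P^{N,s}$. On the event that the adaptive run chooses $s$, the two runs agree generation by generation. Thus
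$$
(P^N[\psi])^2\le\sum_{s\in\mathcal S}(P^{N,s}[\psi])^2,
$$
and taking expectations concludes the proof. $\square$

### A.3. Consistency of the design estimators

**Proof of Proposition 2.** Let $\mathcal N$ be a measurable $\pi$-null set outside which $f(\cdot,\boldsymbol\theta)$ is continuous. For a ball $O$ that is open relative to $\mathcal E$, define
$$
\phi_O(\boldsymbol\theta)=\sup_{\xi\in O}f(\xi,\boldsymbol\theta)-f(\xi^*,\boldsymbol\theta)\qquad(\boldsymbol\theta\notin\mathcal N),
$$
and $\phi_O=\log(L+1)$ on $\mathcal N$. This function is measurable, since the supremum can be taken over a countable dense set. By (1), it is bounded and
$$
I^N(\xi)-I^N(\xi^*)\le P^N[\phi_O]\qquad\text{for all }\xi\in O. \tag{5}
$$

As $O$ shrinks to its center $\xi\ne\xi^*$, bounded convergence and (A2) give $\pi[\phi_O]\to I(\xi)-I(\xi^*)<0$. By (A1), we can thus cover $\{\xi\in\mathcal E:\|\xi-\xi^*\|\ge\epsilon\}$ by finitely many balls $O_1,\dots,O_J$ such that $\pi[\phi_{O_j}]\le-2\delta$ for all $j$, for some $\delta>0$.

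Suppose that $\|\xi_N^*-\xi^*\|\ge\epsilon$. By (5), either $I^N(\xi_N^*)-I^N(\xi^*)\le-\delta$, or $P^N[\phi_{O_j}]>-\delta$ for some $j$. The probability of the first event tends to $0$ by (A3). By Proposition 1 and Chebyshev's inequality, the probability of the second is at most
$$
J\,c_k\,c_{N,L}\,\delta^{-2}\log^2(L+1),
$$
which also tends to $0$. $\square$

## Appendix B. Exact temperatures and arbitrary kernels

This section is not used in the proofs above. It shows that the condition on the schedule cannot simply be deleted. An exact root of (2) can encode the whole population, and a kernel can then treat those particles specially without losing its invariance.

**Proposition 3.** *Let $\alpha\in(0,1)$ and $L\ge1$. There are a model with bounded positive likelihood, satisfying the regularity assumption of Section 3, (A1) and (A2), and a measurable family of invariant kernels, for which the conclusions of Propositions 1 and 2 fail at $k=1$ when (2) is solved exactly.*

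**Proof.** *Roots that identify a sample.* Consider tuples $x\in(0,1)^r$ of any length $r>1/\alpha$. Call $\lambda\in[0,1]$ a *root* of $x$ if $(\sum_i x_i^\lambda)^2=\alpha r\sum_i x_i^{2\lambda}$. Zero is not a root, so by analyticity each tuple has finitely many roots.

For distinct sets $A,B\subset\{1,\dots,q\}$ of size greater than $1/\alpha$, let $R\subset(0,1)^q$ be the set of $x$ for which $x_A$ and $x_B$ share a root. It is closed, because $[0,1]$ is compact. It also has empty interior. Indeed, take $i\in A\setminus B$, exchanging $A$ and $B$ if necessary, and fix the other coordinates. For each of the finitely many roots $\lambda$ of $x_B$, the equation for $x_A$ is quadratic in $x_i^\lambda$, with leading coefficient $1-\alpha|A|\ne0$. So only finitely many values of $x_i$ give a point of $R$. Enumerate all these sets as $R_1,R_2,\dots$.

We follow the construction of Mycielski (1964). Put $a=\alpha/17$, and start with one closed interval in $(0,a)$ and one in $(1/2,1)$. At stage $s$, replace each interval by two disjoint closed subintervals of at most half its length. Shrink these, keeping nonempty interiors, until no product of distinct intervals meets $R_1,\dots,R_s$. This is possible because there are finitely many products to treat and these sets are nowhere dense.

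The limit is a Cantor set $C$. Distinct points of $C$ eventually lie in distinct intervals. Hence each $\lambda$ is a root of at most one finite subset of $C$ of size greater than $1/\alpha$. Call this subset $A_\lambda$, with $A_\lambda=\emptyset$ if there is none. The set $\{(\lambda,x):x\in A_\lambda\}$ is Borel: it is a countable union of projections of compact sets, obtained by fixing the size of the subset and a lower bound on its gaps.

*The model.* Let $\nu$ be an atomless probability on $C$ that gives mass $a$ to $(1/2,1)$. Then
$$
\frac{\big(\int x\,d\nu\big)^2}{\int x^2\,d\nu}\le\frac{(2a)^2}{a/4}<\alpha. \tag{6}
$$
Take the uniform prior on $\Theta=(0,1)$, and let $g:\Theta\to C$ be the quantile function of $\nu$, which is injective. Take $\mathcal E=\{0,1\}$ and
$$
Y=\xi\sqrt{-2\log g(\theta)}+U,
$$
with $U$ standard Gaussian. The observation $y_1=0$ at $\xi_1=1$ has likelihood proportional to $g$. We have $I(0)=0<I(1)$, so (A1) and (A2) hold with $\xi^*=1$.

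Define $K_{1,\lambda}(\theta,\cdot)=\delta_{1/2}$ if $g(\theta)\in A_\lambda$, and $K_{1,\lambda}(\theta,\cdot)=\mu_{1,\lambda}$ otherwise. The exceptional set is finite, so this kernel leaves $\mu_{1,\lambda}$ invariant.

*The run.* Since $A_0=\emptyset$, the first move produces independent prior draws $\theta^1,\dots,\theta^M$, which are almost surely distinct. By (6), the law of large numbers and the intermediate value theorem, the first temperature is a root $\lambda_1\in(0,1)$ of (2) with probability tending to one. On this event, $A_{\lambda_1}=\{g(\theta^1),\dots,g(\theta^M)\}$, so the next move sends every particle to $1/2$. Equation (2) then has no root, and the run ends with $P^N=\delta_{1/2}^{\otimes(L+1)}$.

For the indicator of $(1/2,\dots,1/2)$, the mean squared error therefore tends to $1$. On the same event $I^N$ vanishes identically, so $\xi_N^*=0$ satisfies (A3) but does not converge to $\xi^*=1$. $\square$
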